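# Strong Second-Order Constraint Qualifications Implied by the Constant-Rank Condition Are coNP-Hard to Verify

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Echagüe and Schuverdt (J. Optim. Theory Appl. 146:255–266, 2010) showed that the constant-rank condition is a strong second-order constraint qualification, and asked for weaker qualifications that are easy to verify. We prove that every strong second-order constraint qualification implied by the constant-rank condition is coNP-hard to verify, even for linear inequalities together with two convex quadratic inequalities. The same is true if the qualification only has to work for some other finite $C^2$ description of the feasible set. For rational polynomial constraints, a qualification of this kind that is decidable in polynomial time exists if and only if P = NP. We also locate the threshold. A consequence of the constant-rank condition, decidable in randomized polynomial time for such constraints, gives the strong second-order condition whenever the dimension of the critical cone exceeds that of the critical subspace by at most one. Covering an excess of two is coNP-hard.

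**Keywords** Nonlinear programming · Constraint qualifications · Second-order optimality conditions · Computational complexity

## 1 Introduction

We study the problem

$$\min f(x),\quad \text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^2$. Let $x^*$ be feasible and put $A(x^*):=\{j: g_j(x^*)=0\}$. The Lagrangian is $l(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$. The Karush/Kuhn-Tucker (KKT) multipliers at $x^*$ form the polyhedron

$$\Lambda:=\{(\lambda,\mu): \nabla_x l(x^*,\lambda,\mu)=0,\ \mu\ge0,\ \mu^Tg(x^*)=0\}.$$

A first-order constraint qualification is a property of the constraints that makes $\Lambda$ nonempty at a local minimizer, whatever the objective function. Examples are the linear independence of the active gradients (LICQ), the Mangasarian-Fromovitz condition (MFCQ) [1] and Janin's constant-rank condition (CRCQ) [2]. All three imply the constant rank of the subspace component (CRSC) [3], which is also a first-order qualification.

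Second-order conditions involve the critical cone and the critical subspace,

$$\tilde T(x^*):=\{d:\nabla f(x^*)^Td\le0;\ \nabla h_i(x^*)^Td=0,\ i\le m;\ \nabla g_j(x^*)^Td\le0,\ j\in A(x^*)\},$$

$$T(x^*):=\{d:\nabla h_i(x^*)^Td=0,\ i\le m;\ \nabla g_j(x^*)^Td=0,\ j\in A(x^*)\}.$$

A multiplier $(\lambda,\mu)\in\Lambda$ satisfies the strong second-order necessary condition (SSONC) if

$$d^T\nabla^2_{xx}l(x^*,\lambda,\mu)\,d\ge0 \tag{2}$$

for all $d\in\tilde T(x^*)$. It satisfies the weak one (WSONC) if (2) holds on $T(x^*)$. Following [4], a *strong* (*weak*) *second-order constraint qualification* is a property of the constraints under which a local minimizer of any objective function has at least one multiplier satisfying SSONC (WSONC).

By the examples of Arutyunov [5] and Anitescu [6], MFCQ is not even a weak second-order qualification. Andreani, Echagüe and Schuverdt [4] proved that CRCQ is a strong one. They also proved that any first-order qualification, combined with the weak constant-rank condition (WCR) of [7], is a weak one. Their paper closes by asking for weaker qualifications, preferably ones that can be verified easily.

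Several weaker conditions have since been found. The relaxed constant-rank condition [8], Strong CRSC, Strong C-CRSC and the Reformulated-McCormick condition are implied by CRCQ and guarantee SSONC; see [9] for the most recent of these results and for the implications between them. Under MFCQ, Baccari and Trad [10] obtained SSONC from a rank deficiency of one and a complementarity assumption. Mascarenhas [11] obtained WSONC under MFCQ when the rank increases by at most one near $x^*$. Another approach is to rewrite the constraints first. Lu [12] showed that CRCQ can be turned into MFCQ in this way, and [9] transfers second-order conditions through such reformulations.

This work concerns the request for easy verification. We do not examine the known conditions one by one. We ask whether *any* condition, known or not, can be implied by CRCQ, guarantee SSONC and be checked efficiently. For rational polynomial constraints, our main results are as follows.

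(i) Every strong second-order qualification implied by CRCQ is coNP-hard. This holds for convex quadratic systems satisfying MFCQ and WCR. It also holds if the constraints may first be replaced by any finite $C^2$ system with the same local feasible set.

(ii) The difficulty begins exactly when $\dim\tilde T(x^*)-\dim T(x^*)$ reaches two. When this number is at most one, CRSC and WCR give SSONC, and both can be checked in randomized polynomial time.

(iii) If the active gradients have rank deficiency $\kappa$, then CRCQ can be checked in randomized time $N^{\kappa+O(1)}$, where $N$ is the input size. Under the exponential time hypothesis, every strong qualification implied by CRCQ needs an exponent proportional to $\kappa$.

(iv) The obstruction comes from requiring one condition for all objective functions. Once a rational gradient $\nabla f(x^*)$ is given, there is a randomized polynomial-time test that succeeds under CRCQ and guarantees SSONC for every multiplier.

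Two kinds of earlier hardness results are related to ours. Murty and Kabadi [13] showed that testing (2) on a cone is coNP-hard. This does not concern qualifications: their constraints are linear, so that CRCQ holds automatically. Closer to our work, it is NP-hard to detect a degenerate basic solution of a linear system [14], or to detect that vectors are not in general position [15]. We borrow from [14] the idea of hiding a combinatorial solution in a degenerate vertex. Degeneracy alone does not give (i), because a qualification weaker than CRCQ may accept degenerate systems. Our construction produces a gap: either CRCQ holds, or no description of the feasible set makes SSONC a necessary condition.

Section 2 contains the definitions. In Sect. 3, we prove the lower bounds and then the positive results. Conclusions are drawn in Sect. 4.

## 2 Definitions

We write $\Omega$ for the feasible set of (1). The *active constraints* at $x^*\in\Omega$ are the $h_i$ and the $g_j$ with $j\in A(x^*)$. Their *rank deficiency* $\kappa$ is their number minus the rank of their gradients at $x^*$. A family of functions *has constant rank* if the rank of its gradients is constant in a neighborhood of $x^*$.

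**Definition 2.1** (Refs. [2, 3, 7]) Let $x^*\in\Omega$.

(a) CRCQ holds if every subfamily of the active constraints has constant rank.

(b) WCR holds if the family of all active constraints has constant rank.

(c) Let $J_-$ be the set of $j\in A(x^*)$ such that $\nabla g_j(x^*)^Td=0$ for every $d$ satisfying the linearized active constraints. CRSC holds if $\{h_1,\dots,h_m\}\cup\{g_j:j\in J_-\}$ has constant rank.

CRCQ implies WCR and CRSC. For $C^2$ constraints, CRSC implies the following error bound [3]: there is $C>0$ such that, for $x$ near $x^*$,

$$\operatorname{dist}(x,\Omega)\le C\big(\|h(x)\|+\|\max\{g(x),0\}\|\big). \tag{3}$$

When $\Lambda\neq\emptyset$, we have $T(x^*)\subset\tilde T(x^*)$, and we put

$$\delta:=\dim\operatorname{span}\tilde T(x^*)-\dim T(x^*).$$

**Definition 2.2** The constraints are *qualified at level* $j$ at $x^*$ if, for every $C^2$ objective function with a local minimizer at $x^*$, some multiplier satisfies WSONC and, if $\delta\le j$, some multiplier satisfies SSONC. They are *strongly qualified* if they are qualified at every level.

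Thus level 0 is the weak notion of [4], and the levels interpolate between it and the strong notion.

**Definition 2.3** A *description* of $\Omega$ at $x^*$ is a finite system of $C^2$ equalities and inequalities whose solution set coincides with $\Omega$ near $x^*$.

**Definition 2.4** An *instance* consists of polynomial constraints with rational coefficients and a rational feasible point $x^*$. Polynomials are written as sums of monomials, and each monomial as a coefficient times a product of variables. The total length is denoted by $N$. A *condition* is an arbitrary set $\mathcal C$ of instances. We say that $\mathcal C$ is:

(a) *implied by CRCQ*, if it contains every instance satisfying CRCQ;

(b) a *qualification of level* $j$, or a *strong qualification*, if all its instances are qualified at level $j$, or strongly qualified, respectively;

(c) a *strong qualification up to reformulation*, if the feasible set of each of its instances has a strongly qualified description at $x^*$.

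A strong qualification is both a qualification of level 2 and a strong qualification up to reformulation. In (c), the new description need not be polynomial, short or computable. We use the classes P, NP, coNP and BPP in their usual sense [16]. Randomized polynomial time means BPP.

## 3 Main Results

All the lower bounds come from one construction. Its input is a *triple* $(B,a,c)$, with $B\in\mathbb Z^{q\times\nu}$ and $a,c\in\mathbb Z^\nu$, such that:

- $B$ has rank $\nu$, and $B\xi>0$ for some $\xi$;
- $c^T\xi\ge0$ on the cone $K:=\{\xi:B\xi\ge0\}$.

A vector $\xi\ne0$ is *elementary* if the rows of $B$ that vanish at $\xi$ have rank $\nu-1$. The triple is *solvable* if some elementary $\xi\in K$ satisfies

$$a^T\xi=0,\qquad c^T\xi=1. \tag{4}$$

It is *void* if no elementary vector, in $K$ or not, satisfies (4).

The variables of our system are $x=(\xi_1,\xi_2,\xi_3,z)\in\mathbb R^{3\nu+1}$. With the abbreviations

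$$t_i:=c^T\xi_i,\qquad t:=(t_1,t_2,t_3),\qquad y:=a^T(\xi_1+\xi_2+\xi_3),$$

the constraints are

$$-B\xi_i\le0\ \ (i=1,2,3),\qquad g_1:=t_1^2+y-z\le0,\qquad g_2:=t_2^2+t_3^2-y-z\le0. \tag{5}$$

They are convex, and all of them are active at $x^*=0$.

**Proposition 3.1** *At the origin, system (5) satisfies MFCQ and WCR, $T(0)=\{0\}$, and $\kappa=3(q-\nu)+1$. If the triple is void, then CRCQ holds.*

*Proof* A direction with $B\xi_i>0$ for all $i$ and $z>|y|$ proves MFCQ. The linear constraints have rank $3\nu$ and do not involve $z$, while $\partial g_1/\partial z=\partial g_2/\partial z=-1$. Hence the $3q+2$ gradients have rank $3\nu+1$ at every point. This proves the first statement.

Suppose that the triple is void. Take any subfamily of the linear constraints, and let $V$ be the span of its gradients. This subfamily has constant rank. Adding exactly one of $g_1,g_2$ gives the rank $\dim V+1$ at every point. Adding both gives the rank

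$$1+\dim\big(V+\mathbb R\,w(x)\big),\qquad w(x):=\tfrac12\nabla(g_1-g_2)=\nabla y+t_1\nabla t_1-t_2\nabla t_2-t_3\nabla t_3 .$$

If $\nabla y\notin V$, then $w(x)\notin V$ near the origin, and the rank is constant there.

Assume now that $\nabla y\in V$. Fix $i$, and let $B'$ consist of the rows of $B$ selected in the $i$th copy. Then $a$ lies in the row space of $B'$. Choose a basis of this row space among the rows of $B'$, and complete it with other rows of $B$ to a nonsingular matrix. The columns of its inverse that correspond to the added rows are elementary, and they span $\ker B'$.

These columns are orthogonal to $a$. Since the triple is void and nonzero multiples of elementary vectors are elementary, they are also orthogonal to $c$. Therefore $c$ lies in the row space of $B'$, that is, $\nabla t_i\in V$. This holds for $i=1,2,3$. So $w(x)\in V$ for every $x$, and the rank is again constant. □

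**Proposition 3.2** *Suppose that the triple is solvable, and let $\Omega$ be defined by (5).*

(a) *There is a quadratic function, with the origin as its unique global minimizer on $\Omega$, for which $\delta=2$ and no multiplier of (5) satisfies SSONC.*

(b) *For every description of $\Omega$ at the origin, there is a quadratic function, with the origin as its unique global minimizer on $\Omega$, for which no multiplier of that description satisfies SSONC.*

*Proof* Let $\hat\xi\in K$ be elementary and satisfy (4). Let $R$ be the set of indices of the rows $B_r$ that vanish at $\hat\xi$. Define

$$e(x):=\sum_{i=1}^3\sum_{r\in R}B_r\xi_i,\qquad D(t):=(t_1\hat\xi,t_2\hat\xi,t_3\hat\xi,0),\qquad \varphi(t):=\max\{t_1^2,\ t_2^2+t_3^2\}.$$

Suppose that $\xi_1,\xi_2,\xi_3\in K$. Then $t\ge0$ and $e\ge0$. The common kernel of the rows in $R$ is $\mathbb R\hat\xi$, so $e=0$ if and only if $\xi_i=t_i\hat\xi$ for all $i$. Since $a^T\hat\xi=0$, the vector $a$ is a linear combination of these rows. Hence there is a constant $M\ge1$ such that $|y|\le(M-1)e$. On $\Omega$ we have $z\ge\varphi(t)-|y|$, and therefore

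$$z+Me\ge\varphi(t)+e\quad\text{on }\Omega. \tag{6}$$

For $\theta\in[0,\pi/2]$, put $u:=t_2\cos\theta+t_3\sin\theta$ and $P_\theta(t):=t_1^2-t_1u+u^2$. If $t\ge0$, then $u\ge0$ and $u^2\le t_2^2+t_3^2$. Thus

$$P_\theta(t)\le\max\{t_1^2,u^2\}\le\varphi(t),\qquad t\ge0. \tag{7}$$

(a) Let

$$f:=z+Me+t_3-\tfrac34(t_1^2+t_2^2)+t_1t_2 .$$

By (6), and (7) with $\theta=0$, we have $f\ge e+t_3+\frac14(t_1^2+t_2^2)$ on $\Omega$. If $f\le0$ at a feasible point, then $e=0$ and $t=0$. So all $\xi_i$ vanish and $z=f=0$. Hence the origin is the unique minimizer, and $\Lambda\ne\emptyset$ by MFCQ.

The linearized constraints are $\xi_i\in K$ and $z\ge|y|$. A critical direction also satisfies $z+Me+t_3\le0$, which forces $z=e=t_3=0$. It follows that

$$\tilde T(0)=\{D(t_1,t_2,0):t_1,t_2\ge0\},$$

and $\delta=2$. Let $\mu_1,\mu_2$ be the multipliers of $g_1,g_2$. Stationarity with respect to $z$ gives $\mu_1+\mu_2=1$. The left side of (2) equals $2\mu_1-\frac32$ at $D(1,0,0)$ and $2\mu_2-\frac32$ at $D(0,1,0)$. These numbers add up to $-1$, so SSONC fails.

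(b) Let $\bar h=0$, $\bar g\le0$ be a description of $\Omega$. For $\varepsilon>0$, define

$$f_{\theta,\varepsilon}:=z+Me-P_\theta(t)+\varepsilon\|t\|^2 .$$

By (6) and (7), $f_{\theta,\varepsilon}\ge e+\varepsilon\|t\|^2$ on $\Omega$. As in (a), the origin is the unique minimizer. The gradient of $f_{\theta,\varepsilon}$ at the origin does not depend on $(\theta,\varepsilon)$. Hence all these functions have the same multiplier polyhedron $\Lambda$ and the same critical cone. If $\Lambda=\emptyset$, there is nothing to prove.

For $\omega=(\lambda,\mu)\in\Lambda$, put

$$\psi_\omega:=z+Me+\lambda^T\bar h+\mu^T\bar g,\qquad Q_\omega(t):=\tfrac12D(t)^T\nabla^2\psi_\omega(0)D(t).$$

Then $\psi_\omega(0)=0$ and $\nabla\psi_\omega(0)=0$. Moreover, $Q_\omega$ is a quadratic form on $\mathbb R^3$ that depends linearly on $\omega$.

Fix $t\ge0$. The arc

$$x(\tau):=\tau D(t)+\tau^2(0,0,0,\varphi(t)),\qquad\tau\ge0,$$

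lies in $\Omega$, and $z+Me=\tau^2\varphi(t)$ along it. In particular, $D(t)$ is a critical direction for the given description. For small $\tau$, feasibility gives

$$\tau^2Q_\omega(t)+o(\tau^2)=\psi_\omega(x(\tau))\le\tau^2\varphi(t).$$

Therefore

$$Q_\omega(t)\le\varphi(t),\qquad t\ge0,\ \omega\in\Lambda. \tag{8}$$

Consider the points $p_1=(1,0,0)$, $p_2=(0,\cos\theta,\sin\theta)$ and $p_3=p_1+p_2$. At each of them, $\varphi=P_\theta=1$. By (8), the linear function

$$\sigma_\theta(\omega):=Q_\omega(p_1)+Q_\omega(p_2)+Q_\omega(p_3)$$

is at most 3 on $\Lambda$. Write $\Lambda$ as the convex hull of a finite set $\Lambda_0\subset\Lambda$ plus a polyhedral cone. Since $\sigma_\theta$ is bounded above on $\Lambda$, it attains its maximum at a point of $\Lambda_0$.

If $\sigma_\theta(\omega)=3$, then $Q_\omega(p_i)=1$ for $i=1,2,3$. Let $\beta_2$ and $\beta_3$ be the coefficients of $t_1t_2$ and $t_1t_3$ in $Q_\omega$. Then

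$$\beta_2\cos\theta+\beta_3\sin\theta=Q_\omega(p_3)-Q_\omega(p_1)-Q_\omega(p_2)=-1 .$$

For fixed $\omega$, this equation has at most two solutions $\theta\in[0,\pi/2]$. As $\Lambda_0$ is finite, we can choose $\theta$ with $\max_\Lambda\sigma_\theta<3$. We then choose $\varepsilon>0$ with $\max_\Lambda\sigma_\theta+4\varepsilon<3$. For the objective function $f_{\theta,\varepsilon}$ and every $\omega\in\Lambda$,

$$\frac12\sum_{i=1}^3D(p_i)^T\nabla^2_{xx}l(0,\omega)D(p_i)=\sigma_\theta(\omega)-3+4\varepsilon<0 .$$

Thus (2) fails in at least one of three critical directions. □

*Remark 3.1* The triple $B=(1)$, $a=0$, $c=1$ gives the convex set

$$\{(t,z)\in\mathbb R^4:\ t\ge0,\ z\ge t_1^2,\ z\ge t_2^2+t_3^2\}.$$

These constraints satisfy MFCQ and WCR and have rank deficiency one, yet the set has no strongly qualified description at the origin.

Changes of coordinates and ordinary slack variables do not circumvent Proposition 3.2(b). Suppose that substituting a $C^2$ map $\Phi(x)$ for the variables of a reformulated problem returns $f$ and a description of $\Omega$. The Lagrangian is then composed with $\Phi$, and the derivative of $\Phi$ maps critical directions to critical directions. So a multiplier satisfying SSONC at $\Phi(0)$ would also satisfy it for that description.

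The next proposition records how constant rank is tested.

**Proposition 3.3** *Consider an instance of length $N$, and let $\rho$ be the rank of the active gradients at $x^*$.*

(a) *Whether a given subfamily has constant rank can be decided in randomized polynomial time. A negative answer has a certificate that can be checked in polynomial time.*

(b) *CRCQ holds if and only if WCR holds and every subfamily of exactly $\rho$ active constraints has constant rank.*

*Proof* (a) Let $r$ be the rank of the subfamily at $x^*$. The rank cannot drop near $x^*$. So it is constant if and only if all minors of order $r+1$ of the Jacobian vanish near $x^*$. Being polynomials, they then vanish everywhere. A nonzero minor has degree at most $N^2$. By [17], it is nonzero on at least half of the grid $\{1,\dots,2N^2\}^n$. It therefore suffices to compute the rank at random grid points. A grid point where the rank exceeds $r$ is the certificate.

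(b) Necessity is clear. Suppose that WCR holds and CRCQ fails. Then some subfamily has gradients that are dependent at $x^*$ and independent at another point. They are independent on a dense set, hence at some point where the active gradients have rank $\rho$. Complete them there to $\rho$ independent active gradients. The resulting subfamily is dependent at $x^*$, so by the proof of (a) it does not have constant rank. □

We can now prove the main theorem.

**Theorem 3.1** *Let $\mathcal C$ be implied by CRCQ. Suppose that $\mathcal C$ is a qualification of level 2, or a strong qualification up to reformulation. Then membership in $\mathcal C$ is coNP-hard.*

*This remains true for instances that satisfy MFCQ and WCR at $x^*=0$, consist of $p-2$ linear and two convex quadratic inequalities with integer coefficients, and have all minors of the Jacobian at $x^*$ bounded by $2p^2$ in absolute value.*

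*Proof* By Propositions 3.1 and 3.2, system (5) belongs to $\mathcal C$ if the triple is void, and does not belong to $\mathcal C$ if the triple is solvable.

Deciding whether a directed graph has a Hamiltonian cycle is NP-complete [18]. We may assume that the graph has no loops, has $s\ge2$ vertices and is strongly connected. Indeed, a graph that is not strongly connected can be replaced by a fixed strongly connected graph with no Hamiltonian cycle. Let $q\ge s$ be the number of arcs.

Fix a spanning tree. Let the columns of $B$ be the signed incidence vectors of its $\nu=q-s+1$ fundamental cycles. We use the following standard facts [19]. The matrix $B$ is totally unimodular, and $\xi\mapsto B\xi$ is an isomorphism onto the space of circulations. The nonzero circulations of minimal support are the nonzero multiples of the signed incidence vectors of the cycles of the underlying undirected multigraph. These circulations are exactly the images of the elementary vectors.

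Strong connectivity gives a positive circulation. Define $a$ and $c$ by

$$c^T\xi=\sum_{r\text{ leaving vertex }1}(B\xi)_r,\qquad a^T\xi=\sum_{r=1}^q(B\xi)_r-s\,c^T\xi .$$

Then $(B,a,c)$ is a triple, and it is computed in polynomial time.

Let $B\xi$ be the signed incidence vector of a cycle. If exactly one of its arcs leaves vertex 1, then $c^T\xi=\pm1$. Otherwise $c^T\xi=0$, by conservation of flow. Consequently, if $\xi$ is elementary and $c^T\xi=1$, then $B\xi$ is itself the signed incidence vector of a cycle. In that case, $a^T\xi=0$ says that its entries add up to $s$. A cycle has at most $s$ arcs, so this happens exactly when $B\xi$ is the incidence vector of a directed Hamiltonian cycle.

Hence the triple is solvable if the graph is Hamiltonian, and void otherwise. So (5) belongs to $\mathcal C$ if and only if the graph is not Hamiltonian.

It remains to bound the minors. The entries of $a$ are at most $2s$ in absolute value, so $\|\nabla y\|_1\le6q^2$. The linear rows of the Jacobian form a totally unimodular matrix. A minor that uses exactly one of the other two rows is at most $6q^2+1$ in absolute value, by expansion along that row. If it uses both, replace one of them by their sum $-2\nabla z$. Expansion then gives the bound $12q^2$. Since $p=3q+2$, both bounds are below $2p^2$. □

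**Corollary 3.1** *There is a strong qualification implied by CRCQ that belongs to:*

(a) P, *if and only if* P = NP;

(b) BPP, *if and only if* NP ⊂ BPP;

(c) NP, *if and only if* NP = coNP.

*Proof* Necessity follows from Theorem 3.1. Conversely, CRCQ is a strong qualification [4, Theorem 3.1], and it belongs to coNP by Proposition 3.3(a). □

*Remark 3.2* Theorem 3.1 applies at once to CRCQ, to its relaxed version, to Strong CRSC, to Strong C-CRSC and to the Reformulated-McCormick condition. By (c), unless NP = coNP, none of them admits short certificates of validity on all the instances where it holds. The bound on the integer minors shows that the difficulty does not come from nearly singular submatrices.

We next determine how the cost depends on the rank deficiency. For this we need a second family of triples. Given nonempty finite sets $W_1,\dots,W_k\subset\mathbb Z$ and $b\in\mathbb Z$, consider the problem

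$$\text{find } w_j\in W_j\cup\{0\},\ j=1,\dots,k,\quad\text{with}\quad w_1+\dots+w_k=b. \tag{9}$$

Let $\xi=(u_0,(u_{jw}))$, with one coordinate $u_{jw}$ for each $j$ and each $w\in W_j$. Define $K$, $c$ and $a$ by

$$u_{jw}\ge0,\qquad \sum_{w\in W_j}u_{jw}\le u_0,\qquad c^T\xi=u_0,\qquad a^T\xi=\sum_{j,w}w\,u_{jw}-b\,u_0. \tag{10}$$

This is a triple with $q-\nu=k-1$, so that (5) has rank deficiency $3k-2$.

An elementary vector with $u_0=1$ is determined by the rows that vanish at it. Hence at least $|W_j|$ of the $|W_j|+1$ inequalities of block $j$ hold with equality, and $(u_{jw})_{w\in W_j}$ is zero or a coordinate unit vector. Conversely, every such vector is elementary and belongs to $K$. Thus the triple (10) is solvable if (9) has a solution, and void otherwise.

The exponential time hypothesis (ETH) states that, for some $\eta>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\eta v})$. By the sparsification lemma [20] and the usual reduction from 3-SAT, it has the following consequence. There is $\varepsilon>0$ such that Subset Sum, with $r$ numbers of $O(r)$ bits, cannot be solved in time $O(2^{\varepsilon r})$.

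**Theorem 3.2**

(a) *On instances of rank deficiency at most $\kappa$, CRCQ can be decided in randomized time $N^{\kappa+O(1)}$.*

(b) *Assume ETH. There is $\gamma>0$ such that, for every integer $\kappa\ge1/\gamma$, no condition $\mathcal C$ as in Theorem 3.1 can be decided in time $O(N^{\gamma\kappa})$ on the instances of rank deficiency at most $\kappa$. The same holds for randomized algorithms if ETH is assumed for them.*

*Proof* (a) The subfamilies in Proposition 3.3(b) are obtained by omitting a fixed number, at most $\kappa$, of active constraints. There are at most $N^\kappa$ of them. Apply Proposition 3.3(a) to each of them and to the whole family.

(b) Take $\varepsilon$ as above, $\gamma:=\varepsilon/6$ and $k:=\lceil\kappa/3\rceil$. Then $3k-2\le\kappa$.

Given a Subset Sum problem with $r\ge k$ numbers and target $b$, split the numbers into $k$ nonempty groups of at most $\lceil r/k\rceil$ elements. Let $W_j$ be the set of subset sums of group $j$. Then (9) is equivalent to the given problem. For fixed $k$, the corresponding system (5) has length at most $2^{r/k}r^{O(1)}$ and is built within a time bound of the same form. It belongs to $\mathcal C$ if and only if (9) has no solution.

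We have $1/k\le\gamma\kappa/k\le\varepsilon/2$. So an algorithm with running time $O(N^{\gamma\kappa})$ would solve Subset Sum in time $2^{\varepsilon r/2}r^{O(1)}$, a contradiction. □

One could settle for an efficient qualification that covers most systems satisfying CRCQ. Under a standard cryptographic assumption, this also fails for an explicit random family.

Let $w_1,\dots,w_r,b$ be independent and uniform in $\{0,\dots,4^r-1\}$. Let $S_r$ be the system (5) obtained from (10) with

$$W_j=\{w_j\}\ \ (j\le r),\qquad W_{r+1}=\{-4^r,-2\cdot4^r,\dots,-r\,4^r\}.$$

The *subset sum assumption* concerns the alternative distribution in which $b$ is the sum, modulo $4^r$, of a uniformly random subset of the $w_j$. It states that no randomized polynomial-time algorithm distinguishes the two distributions of $(w_1,\dots,w_r,b)$ with more than negligible advantage. Here negligible means $O(r^{-i})$ for every $i$. Impagliazzo and Naor [21] proved that this holds if the corresponding subset sum function is one-way.

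**Theorem 3.3** *The system $S_r$ satisfies CRCQ with probability at least $1-2^{-r}$. Under the subset sum assumption, every strong qualification in* BPP *contains $S_r$ with only negligible probability.*

*Proof* Problem (9) has a solution exactly when $b$ is a subset sum of the $w_j$ modulo $4^r$. For uniform $b$, this has probability at most $2^r/4^r$. The first statement now follows from Proposition 3.1.

Under the alternative distribution, the triple is always solvable. By Proposition 3.2, the system then belongs to no strong qualification $\mathcal C$. An algorithm for $\mathcal C$ with error probability at most $2^{-r}$ therefore distinguishes the two distributions with advantage at least $\Pr[S_r\in\mathcal C]-2^{1-r}$. □

We turn to the positive results. They rest on two known facts, which we prove for completeness. The first is the parabolic second-order condition of Ben-Tal [22] under an error bound; see also [23]. The second expresses that, under constant rank, curvature does not depend on the multiplier; compare [4, 9].

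**Proposition 3.4**

(a) *Let $x^*$ be a local minimizer of (1) at which (3) holds. Then $\Lambda\ne\emptyset$. For each $d\in\tilde T(x^*)$, the maximum of $d^T\nabla^2_{xx}l(x^*,\lambda,\mu)d$ over $\Lambda$ is attained and is nonnegative.*

(b) *Let $\{F_i\}$ be a finite $C^2$ family with constant rank. If $\sum_i\alpha_i\nabla F_i(x^*)=0$ and $\nabla F_i(x^*)^Tu=0$ for all $i$, then $\sum_i\alpha_i\nabla^2F_i(x^*)u=0$.*

*Proof* (a) All derivatives are taken at $x^*$. Let $A_d:=\{j\in A(x^*):\nabla g_j^Td=0\}$, and consider the linear program

$$\begin{aligned}\min_w\ \ &\nabla f^Tw+d^T\nabla^2f\,d,\\ \text{s.t.}\ \ &\nabla h_i^Tw+d^T\nabla^2h_i\,d=0,\quad i=1,\dots,m,\\ &\nabla g_j^Tw+d^T\nabla^2g_j\,d\le0,\quad j\in A_d .\end{aligned}$$

As $\tau\downarrow0$, the point $x^*+\tau d$ violates the constraints by $O(\tau^2)$. By (3), there are feasible points $x^*+\tau d+\frac12\tau^2w_\tau$ with $w_\tau$ bounded. Any limit point of $w_\tau$ is feasible for the linear program.

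If $w$ is feasible for it, then $x^*+\tau d+\frac12\tau^2w$ violates the constraints by $o(\tau^2)$. By (3) and local minimality, the value of $f$ there is at least $f(x^*)-o(\tau^2)$. Since $\nabla f^Td\le0$, the objective value of $w$ is nonnegative.

The dual program therefore has a solution with nonnegative value. It maximizes $d^T\nabla^2_{xx}l\,d$ over the multipliers with $\mu_j=0$ for $j\notin A_d$. Every multiplier has this property, because $\sum_j\mu_j\nabla g_j^Td=-\nabla f^Td\ge0$ and no term of the sum is positive.

(b) Let $u(x)$ be the orthogonal projection of $u$ onto the kernel of the Jacobian of the family at $x$. By constant rank, $u(x)$ is of class $C^1$ near $x^*$. The function $\sum_i\alpha_i\nabla F_i(x)^Tu(x)$ vanishes identically, and its gradient at $x^*$ is $\sum_i\alpha_i\nabla^2F_i(x^*)u$. □

The next theorem shows that level 2 in Theorem 3.1 cannot be lowered, unless NP ⊂ BPP.

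**Theorem 3.4** *The condition "CRSC and WCR" is implied by CRCQ, can be decided in randomized polynomial time, and is a qualification of level 1.*

*Proof* The first claim follows from Definition 2.1. The set $J_-$ is found by linear programming, so Proposition 3.3(a) gives the second.

Let $x^*$ be a local minimizer. By Proposition 3.4(a), $\Lambda\neq\emptyset$. For $\omega\in\Lambda$, write $H_\omega$ for the Hessian of the Lagrangian. By WCR and Proposition 3.4(b),

$$(H_\omega-H_{\omega'})u=0,\qquad \omega,\omega'\in\Lambda,\ u\in T(x^*). \tag{11}$$

Together with Proposition 3.4(a), this gives WSONC for every multiplier, as in [4, Theorem 3.2]. This also settles the case $\delta=0$.

Let $\delta=1$. Take $d_0\in\tilde T(x^*)\setminus T(x^*)$, and let $\bar\omega$ maximize $d_0^TH_\omega d_0$ over $\Lambda$. Every critical direction has the form $d=u+\beta d_0$ with $u\in T(x^*)$. By (11),

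$$d^T(H_{\bar\omega}-H_\omega)d=\beta^2\,d_0^T(H_{\bar\omega}-H_\omega)d_0\ge0,\qquad\omega\in\Lambda .$$

So $\bar\omega$ also maximizes $d^TH_\omega d$. By Proposition 3.4(a), $d^TH_{\bar\omega}d\ge0$. □

*Remark 3.3* The complementarity assumption of Baccari and Trad [10] forces $\delta\le1$, and critical cones of this kind were singled out in their work. Theorems 3.1 and 3.4 show that, unless NP ⊂ BPP, this is also the last level at which an efficiently verifiable consequence of CRCQ can guarantee SSONC.

Finally, we let the test use $\nabla f(x^*)$. For $J\subset A(x^*)$, let $\mathcal F_J:=\{h_1,\dots,h_m\}\cup\{g_j:j\in J\}$. Let $E_J$ be the subspace orthogonal to the gradients of $\mathcal F_J$ at $x^*$. We call $J$ *flat* if

$$\sum_{F\in\mathcal F_J}\alpha_F\nabla F(x^*)=0\quad\Longrightarrow\quad \sum_{F\in\mathcal F_J}\alpha_F\,d^T\nabla^2F(x^*)d=0\ \text{ for all } d\in E_J .$$

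Let $J^+$ be the set of indices $j$ such that $\mu_j>0$ for some $(\lambda,\mu)\in\Lambda$. It depends on $f$ only through $\nabla f(x^*)$.

**Theorem 3.5** *Consider the property "CRSC holds and $J^+$ is flat".*

(a) *Under CRCQ, it holds for every objective function.*

(b) *If it holds at a local minimizer of (1), then $\Lambda\ne\emptyset$ and every multiplier satisfies SSONC.*

(c) *Given an instance and a rational vector $\nabla f(x^*)$, it can be decided in randomized polynomial time.*

*Proof* (a) By Proposition 3.4(b), $J$ is flat whenever $\mathcal F_J$ has constant rank.

(b) The last step in the proof of Proposition 3.4(a) shows that $\tilde T(x^*)\subset E_{J^+}$. The difference of two multipliers is a linear dependence among the gradients of $\mathcal F_{J^+}$. By flatness, the left side of (2) does not depend on the multiplier when $d\in\tilde T(x^*)$. It is nonnegative by Proposition 3.4(a).

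(c) The set $J^+$ is found by at most $p$ linear programs. To test flatness, compute a basis of the dependences $\alpha$ and a matrix $Z$ whose columns span $E_{J^+}$. Then check that $Z^T\big(\sum_F\alpha_F\nabla^2F(x^*)\big)Z=0$ for each basis vector. CRSC is tested as in Theorem 3.4. □

It is tempting to attribute Theorem 3.1 to the exponential number of subfamilies in CRCQ. In fact, polynomially many always suffice to guarantee SSONC. The difficulty is to find them.

**Corollary 3.2** *There is a list of at most $(m+p)n(n+1)/2$ sets $J\subset A(x^*)$, depending only on the active gradients at $x^*$, with the following property. If CRSC holds and $\mathcal F_J$ has constant rank for each listed $J$, then the constraints are strongly qualified. Unless* NP ⊂ BPP, *no polynomial-time algorithm produces a list with this property for every instance.*

*Proof* Fix the gradients at $x^*$. The tuples of Hessians of the active constraints form a vector space of dimension at most $(m+p)n(n+1)/2$. For each $J$, the tuples that make $J$ flat form a subspace. The intersection of all these subspaces is already the intersection of at most $(m+p)n(n+1)/2$ of them. List the corresponding sets.

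If the listed families have constant rank, then the listed sets are flat. Hence every $J$ is flat, and Theorem 3.5(b) applies to every objective function.

A polynomial-time algorithm producing such lists would, by Proposition 3.3(a), define a strong qualification in BPP that is implied by CRCQ. Corollary 3.1(b) then gives NP ⊂ BPP. □

## 4 Conclusions

The request made in [4] for weaker and easily verifiable qualifications has different answers for the two second-order conditions. For rational polynomial constraints, WSONC is guaranteed by a consequence of CRCQ that can be checked in randomized polynomial time, and so is SSONC when $\delta\le1$. From $\delta=2$ on, every consequence of CRCQ that guarantees SSONC is coNP-hard, even for convex quadratic constraints satisfying MFCQ and WCR. For strong qualifications, allowing another finite $C^2$ description of the feasible set does not remove the hardness.

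These results do not diminish the use of constant-rank conditions in problem classes where they can be proved from the structure of the constraints. They show that, unless NP ⊂ BPP, an efficient general test for the necessity of SSONC must either miss some systems satisfying CRCQ or use the objective function. By Theorem 3.5, its gradient at the point is enough.

Our tests use randomization only to compare the rank of a polynomial Jacobian at one point with its maximal rank. We do not know whether some first-order qualification implied by CRCQ can be decided in deterministic polynomial time.
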